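# Belief Functions: A Short Derivation of the Generalized Bayesian Theorem and the Disjunctive Rule of Combination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Smets' characterization of the generalized Bayesian theorem (GBT) and the disjunctive rule of combination (DRC) on finite frames. The assumptions are his: the symmetry of unnormalized conditional plausibilities, the conjunctive combination of conditionally independent observations, and the generalized likelihood principle. They are imposed on all families of conditional belief functions, or on all normalized families. The proof replaces an observation by independent observations, each of which can count against only one hypothesis. No functional equation has to be solved, and one argument covers normalized and unnormalized beliefs. The same argument works under a weaker likelihood principle.

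**KEYWORDS:** ***belief functions, generalized Bayesian theorem, disjunctive rule of combination, likelihood principle.***

## 1. INTRODUCTION

This paper is concerned with the justification of two rules of the transferable belief model, the generalized Bayesian theorem (GBT) and the disjunctive rule of combination (DRC).

Let $\Theta=\{\theta_1,\dots,\theta_n\}$ be a set of diseases, exactly one of which is present, and let $X$ be a set of symptoms. A physician holds a belief function on $X$ for each disease and has no prior opinion on $\Theta$. The GBT tells her what to believe about $\Theta$ after observing $x\subseteq X$. The DRC tells her what to believe about $X$ after learning that the disease lies in $\theta\subseteq\Theta$. Both are expressed by

$$\mathrm{pl}_\Theta(\theta|x)=\mathrm{pl}_X(x|\theta)=1-\prod_{\theta_i\in\theta}\bigl(1-\mathrm{pl}_X(x|\theta_i)\bigr).$$

Smets [1, Theorems 1–4] showed that this formula is forced by a list of conditions that he called Requirement R. We give a simpler proof of that result.

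### 1.1. The Idea of the Proof

Consider a symptom that is certain to occur under every disease except possibly $\theta_k$. Observing it leaves the other diseases fully plausible, so they belong to every focal set. Only two focal sets are then possible, $\Theta$ and $\Theta\setminus\{\theta_k\}$, and the plausibility of $\theta_k$ fixes their masses.

As far as the likelihood principle can tell, any symptom is a conjunction of $n$ independent symptoms of this kind, one for each disease. Combining the $n$ belief functions gives the GBT.

### 1.2. Content

Section 2 fixes the definitions. Section 3 states the requirement and the theorems. Section 4 compares our proof with the original one and weakens the assumptions. Section 5 works through a diagnosis, and section 6 concludes. The proofs of the statements of section 3 are in the appendix. They use nothing beyond section 2.

### 1.3. Historical Notes

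Both rules originate in Smets' thesis [2], where, as reported in [1], they were constructed from ballooning extensions. Shafer [3] discussed that construction, and Dubois and Prade [4] studied the DRC as the dual of the conjunctive rule. Walley [5] treated a related problem for probabilistic likelihoods. He characterized the representations of statistical evidence under which independent observations may be combined by Dempster's rule. Cuzzolin [6] surveys the field. The only earlier derivation from Requirement R that we know is in the appendix of [1].

Several ingredients below are borrowed. Lemma 1 and its proof are the first step of Smets' argument, which also exploits hypotheses of plausibility one. The factorization (3.2) appears in [1, section 4.2], where it is obtained from the principle of minimal commitment instead of Requirement R. Varying one coordinate at a time is the classical way to treat Cauchy equations in several variables (Aczél [7]).

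Our contribution is step 2 of the proof of Theorem 1. When the remaining coordinates are filled with a belief function that is *certain of the observation*, the splitting preserves every quantity on which the likelihood principle lets the answer depend.

## 2. BELIEF FUNCTIONS

### 2.1. Background

We follow Shafer [8], except that the empty set may carry mass, as in [1]. A **frame** $\Omega$ is a finite non-empty set, and $\bar A$ is the complement of $A$ in its frame. A **basic belief assignment** (bba) is a map $m:2^\Omega\to[0,1]$ whose values sum to 1. It is **normalized** if $m(\varnothing)=0$. Its **focal sets** are the sets of positive mass. Put

$$\mathrm{pl}(A)=\sum_{B\cap A\ne\varnothing}m(B),\qquad q(A)=\sum_{B\supseteq A}m(B),\qquad b(A)=\sum_{B\subseteq A}m(B)=1-\mathrm{pl}(\bar A),$$

and $\mathrm{bel}(A)=b(A)-b(\varnothing)$. The sums defining $b$ and $q$ are triangular with respect to inclusion, so each of $b$, $q$ and $\mathrm{pl}$ determines $m$.

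A set of plausibility zero meets no focal set. Hence

$$\mathrm{pl}(N)=0\quad\Longrightarrow\quad\mathrm{pl}(A\cup N)=\mathrm{pl}(A).\tag{2.1}$$

The **conjunctive combination** of two bba's is

$$(m_1\odot m_2)(C)=\sum_{A\cap B=C}m_1(A)\,m_2(B).$$

It is associative and commutative. It multiplies the $q$ functions, because $A\cap B$ contains a set exactly when $A$ and $B$ both do. On singletons $q$ equals $\mathrm{pl}$, so the plausibilities of singletons are multiplied too.

REMARK: NOTATION. The bar in $\mathrm{pl}(\cdot|\cdot)$ never implies a normalization. We write $\theta_i$ also for $\{\theta_i\}$.

### 2.2. Models and Rules

The frame $\Theta=\{\theta_1,\dots,\theta_n\}$ is fixed throughout. A **model** on a frame $X$ is a list $M=(m_1,\dots,m_n)$ of bba's on $X$, where $m_i$ is the belief held when $\theta_i$ is true. Its associated functions are written $\mathrm{pl}_i$, $b_i$, $\mathrm{bel}_i$. The model is normalized if every $m_i$ is.

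Let $\mathcal C$ be either the class of all models or the class of all normalized models. A **rule** on $\mathcal C$ assigns to each model $M\in\mathcal C$, with frame $X$,

- a bba $m_\Theta(\cdot|x)$ on $\Theta$ for every $x\subseteq X$;
- a bba $m_X(\cdot|\theta)$ on $X$ for every $\theta\subseteq\Theta$, with $m_X(\cdot|\theta_i)=m_i$.

The **profile** of $x\subseteq X$ in $M$ is the list of the $n$ pairs $\bigl(\mathrm{pl}_i(x),\mathrm{pl}_i(\bar x)\bigr)$.

## 3. THE GENERALIZED BAYESIAN THEOREM AND THE DISJUNCTIVE RULE OF COMBINATION

We first state the conditions of [1, section 3] with their quantifiers written out.

**REQUIREMENT R**

**R0 (symmetry).** In every model of $\mathcal C$,

$$\mathrm{pl}_\Theta(\theta|x)=\mathrm{pl}_X(x|\theta)\qquad\forall x\subseteq X,\ \forall\theta\subseteq\Theta .$$

**R1 (independent observations).** For any two models of $\mathcal C$, on frames $X$ and $Y$, there is a **joint model** in $\mathcal C$, on $X\times Y$, such that

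$$m_\Theta(\cdot|x\times y)=m_\Theta(\cdot|x)\odot m_\Theta(\cdot|y)\qquad\forall x\subseteq X,\ \forall y\subseteq Y.$$

The three terms are computed in the joint model, the first model and the second model, respectively.

**R2 (generalized likelihood principle).** For each $\theta\subseteq\Theta$, the value $\mathrm{pl}_X(x|\theta)$ is a function of the pairs $\bigl(\mathrm{pl}_i(x),\mathrm{pl}_i(\bar x)\bigr)$ with $\theta_i\in\theta$. The function is the same for all frames, all models of $\mathcal C$ and all $x$.

Condition R0 is not numbered in [1]. It is stated there just before Requirement R and is used in the proof. In R1, the joint model stands for the two variables observed independently under each $\theta_i$. We assume only that it exists, so no particular definition of independence is needed. As in [1], the requirement concerns a rule that applies whatever the conditional beliefs are, since both proofs evaluate the rule on specially chosen models.

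**LEMMA 1. THE CONDITIONAL COGNITIVE INDEPENDENCE.** *Assume R0. If $(m_i^*)$ is a joint model of $(m_i)$ and $(m_i')$ as in R1, then*

$$\mathrm{pl}^*_i(x\times y)=\mathrm{pl}_i(x)\,\mathrm{pl}'_i(y)\qquad\forall i,\ \forall x\subseteq X,\ \forall y\subseteq Y.\tag{3.1}$$

**THEOREM 1. THE GENERALIZED BAYESIAN THEOREM.** *Let a rule on $\mathcal C$ satisfy Requirement R. Let $M\in\mathcal C$ be a model on $X$, let $x\subseteq X$, and put $a_i=\mathrm{pl}_i(x)$. Let $\sigma_i$ be the bba that gives mass $a_i$ to $\Theta$ and mass $1-a_i$ to $\Theta\setminus\{\theta_i\}$. Then*

$$m_\Theta(\cdot|x)=\sigma_1\odot\dots\odot\sigma_n.\tag{3.2}$$

*Consequently, for all $\theta\subseteq\Theta$,*

$$q_\Theta(\theta|x)=\prod_{\theta_i\in\theta}a_i,\qquad \mathrm{pl}_\Theta(\theta|x)=1-\prod_{\theta_i\in\theta}(1-a_i),\tag{3.3}$$

$$b_\Theta(\theta|x)=\prod_{\theta_i\notin\theta}b_i(\bar x),\qquad \mathrm{bel}_\Theta(\theta|x)=\prod_{\theta_i\notin\theta}b_i(\bar x)-\prod_{\theta_i\in\Theta}b_i(\bar x).\tag{3.4}$$

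**THEOREM 2. THE DISJUNCTIVE RULE OF COMBINATION.** *Let a rule on $\mathcal C$ satisfy Requirement R. For every model of $\mathcal C$ on $X$, all $x\subseteq X$ and all $\theta\subseteq\Theta$,*

$$\mathrm{pl}_X(x|\theta)=1-\prod_{\theta_i\in\theta}\bigl(1-\mathrm{pl}_i(x)\bigr),\tag{3.5}$$

$$b_X(x|\theta)=\prod_{\theta_i\in\theta}b_i(x),\qquad \mathrm{bel}_X(x|\theta)=\prod_{\theta_i\in\theta}b_i(x)-\prod_{\theta_i\in\theta}b_i(\varnothing),\tag{3.6}$$

$$m_X(x|\theta)=\sum\ \prod_{\theta_i\in\theta}m_i(x_i),\tag{3.7}$$

*where the sum runs over the families $(x_i)_{\theta_i\in\theta}$ of subsets of $X$ whose union is $x$.*

When $\mathcal C$ contains all models, these are Theorems 4 and 3 of [1]. When $\mathcal C$ contains only the normalized models, they are Theorems 2 and 1 of [1]. In that case $b_i=\mathrm{bel}_i$, and for non-empty $\theta$ relation (3.6) reads $\mathrm{bel}_X(x|\theta)=\prod_{\theta_i\in\theta}\mathrm{bel}_i(x)$. The normalized form of the GBT is obtained by dividing the values on non-empty sets by $\mathrm{pl}_\Theta(\Theta|x)=1-\prod_i(1-a_i)$, provided this number is not zero.

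The requirement can indeed be met.

**THEOREM 3. CONSISTENCY.** *On either class $\mathcal C$, relations (3.2) and (3.7) define a rule that satisfies Requirement R.*

## 4. PROPERTIES OF THE DERIVATION

### 4.1. Comparison with the Original Proof

After establishing (3.1), the proof in [1] has four stages:

1. R1 is rewritten as an identity between alternating sums of plausibilities.
2. For two hypotheses, this gives a functional equation for a function of four variables. Two variables are eliminated and the equation is solved.
3. The two-hypothesis argument is repeated with a union of hypotheses in place of a single one.
4. Unnormalized beliefs are reduced to normalized ones by enlarging the frame and conditioning.

Our proof uses no alternating sums, no functional equation, no elimination of variables and no enlarged frame. Its only iteration is the repeated use of one identity, (A.2).

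It also avoids a delicate point in stage 3. The two-hypothesis argument starts from (3.1), and a union of hypotheses need not satisfy (3.1). If $x$ and $y$ each have plausibility $1/2$ under both $\theta_1$ and $\theta_2$, then under their union the DRC gives $x\times y$ plausibility $7/16$, while the product of the two plausibilities is $9/16$. Stage 3 therefore calls for some additional justification. We use (3.1) for single hypotheses only.

### 4.2. A Weaker Likelihood Principle

Theorems 1 and 2 remain true if R2 is replaced by the following condition.

**R2′.** The bba $m_\Theta(\cdot|x)$ is a function of the $n$ triples $\bigl(\mathrm{pl}_i(x),\mathrm{pl}_i(\bar x),\mathrm{pl}_i(X)\bigr)$, the same for all frames, all models of $\mathcal C$ and all $x$.

*Proof.* R2 is used only once, in step 2 of the proof of Theorem 1. In the notation of that step, (3.1) also gives $\mathrm{pl}^*_i(X\times X)=p(X)$. So the triples agree, and R2′ applies. QED

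In particular, it need not be assumed that the hypotheses outside $\theta$ are irrelevant to $\mathrm{pl}_X(x|\theta)$. This follows from R0, R1 and R2′.

### 4.3. Prescribed Frames

Suppose that Requirement R is imposed only for the models of $\mathcal C$ on two given frames $X$ and $Y$, with $|Y|\ge2$, and for their joint models on $X\times Y$. Theorems 1 and 2 still hold on $X$.

*Proof.* Only step 2 of the proof of Theorem 1 needs a change. Choose distinct $y_0,y_1\in Y$ and put $y=\{y_0\}$. Let $\varphi:X\to Y$ send the points of $x$ to $y_0$ and the other points to $y_1$. Carry $M_J$ to $Y$ by moving the mass of each set $A$ to $\varphi(A)$. In the resulting model, $y$ has the profile that $x$ has in $M_J$, so it induces $\mu_J$. The bba $s$ is carried to the bba with mass 1 on $y$. Step 2 now applies with $w=x\times y$. QED

## 5. EXAMPLE

Take the three diseases of [1, section 7], the third being the unknown disease, and observe the symptom $x=\{x_3\}$. The last row of Table 1 shows its profile. The first three rows show the auxiliary models used in the proof. In each of them the symptom is certain under two of the diseases, which gives the pair $(1,0)$.

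**Table 1.** Profiles of $x$ and the masses induced on $\Theta$.

| Model | $\theta_1$ | $\theta_2$ | $\theta_3$ | Masses on $\Theta$ |
|---|---|---|---|---|
| $M_{\{1\}}$ | (.8, .5) | (1, 0) | (1, 0) | $\Theta$: .8; $\{\theta_2,\theta_3\}$: .2 |
| $M_{\{2\}}$ | (1, 0) | (.4, .8) | (1, 0) | $\Theta$: .4; $\{\theta_1,\theta_3\}$: .6 |
| $M_{\{3\}}$ | (1, 0) | (1, 0) | (1, 1) | $\Theta$: 1 |
| $M$ | (.8, .5) | (.4, .8) | (1, 1) | $\Theta$: .32; $\{\theta_1,\theta_3\}$: .48; $\{\theta_2,\theta_3\}$: .08; $\{\theta_3\}$: .12 |

The masses in the last row are the conjunctive combination of those above it. They agree with Table 3 of [1].

## 6. CONCLUSIONS

Under Requirement R, the GBT follows from two facts. An observation that can count against only one hypothesis leaves no freedom in the belief it induces. Every non-empty observation has the same profile as a conjunction of independent observations of that kind. The DRC then follows by symmetry. Whether the requirement is appropriate in a given application is a separate question, and the cautions of [1, section 8] still apply.

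## APPENDIX

**Proof of Lemma 1:**

Conjunctive combination multiplies the plausibilities of singletons, so R1 gives $\mathrm{pl}_\Theta(\theta_i|x\times y)=\mathrm{pl}_\Theta(\theta_i|x)\,\mathrm{pl}_\Theta(\theta_i|y)$. By R0 this is (3.1). QED

**Proof of Theorem 1:**

If $x=\varnothing$, R0 gives $\mathrm{pl}_\Theta(\Theta|x)=0$, and every $a_i$ is 0. Both sides of (3.2) then give mass 1 to $\varnothing$.

Let $x\ne\varnothing$, and let $s$ be the bba on $X$ with $s(x)=1$. Under $s$, the sets $x$ and $\bar x$ have plausibilities 1 and 0. For $I\subseteq\{1,\dots,n\}$, let $M_I$ be the model whose $i$th entry is $m_i$ for $i\in I$ and $s$ for $i\notin I$. Since $s$ is normalized, $M_I\in\mathcal C$. Let $\mu_I$ be the bba $m_\Theta(\cdot|x)$ that the rule assigns in $M_I$.

**1. One hypothesis.** By R0, under $\mu_{\{k\}}$ every $\theta_j$ with $j\ne k$ has plausibility 1, and so belongs to every focal set. The only possible focal sets are thus $\Theta$ and $\Theta\setminus\{\theta_k\}$. The mass of $\Theta$ is then the plausibility of $\theta_k$, which is $a_k$ by R0. Hence

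$$\mu_{\{k\}}=\sigma_k.\tag{A.1}$$

**2. Splitting.** We show that

$$\mu_{I\cup J}=\mu_I\odot\mu_J\qquad\text{whenever }I\cap J=\varnothing.\tag{A.2}$$

Let $(m_i^*)$ be a joint model of $M_I$ and $M_J$ on $X\times X$, and put $w=x\times x$. By R1, $w$ induces $\mu_I\odot\mu_J$ on $\Theta$. By R0 and R2, observations with equal profiles induce equal bba's on $\Theta$. So it suffices to show that $w$ has the profile that $x$ has in $M_{I\cup J}$.

Fix $i$. It lies outside $I$ or outside $J$. Suppose $i\notin J$; the other case is the same with the two coordinates exchanged. The $i$th entry of $M_J$ is $s$, and $M_I$ and $M_{I\cup J}$ have the same $i$th entry, whose plausibility function we call $p$. By (3.1),

$$\mathrm{pl}_i^*(x\times x)=p(x),\qquad \mathrm{pl}_i^*(\bar x\times x)=p(\bar x),\qquad \mathrm{pl}_i^*(X\times\bar x)=0.$$

Since $\bar w=(\bar x\times x)\cup(X\times\bar x)$, relation (2.1) gives $\mathrm{pl}_i^*(\bar w)=p(\bar x)$. The $i$th pairs of the two profiles therefore agree, which proves (A.2).

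As $M=M_{\{1,\dots,n\}}$, relations (A.2) and (A.1) give

$$m_\Theta(\cdot|x)=\mu_{\{1\}}\odot\dots\odot\mu_{\{n\}}=\sigma_1\odot\dots\odot\sigma_n.$$

This is (3.2).

To read off the other formulas, note that (3.2) is the distribution of a random subset of $\Theta$ that retains each $\theta_i$ independently with probability $a_i$. This subset contains $\theta$ with probability $\prod_{\theta_i\in\theta}a_i$ and misses $\theta$ with probability $\prod_{\theta_i\in\theta}(1-a_i)$, which gives (3.3). It lies inside $\theta$ with probability $\prod_{\theta_i\notin\theta}(1-a_i)$. As $1-a_i=b_i(\bar x)$, this gives (3.4). QED

**Proof of Theorem 2:**

R0 and (3.3) give (3.5). Applying (3.5) to $\bar x$ and using $b(x)=1-\mathrm{pl}(\bar x)$ gives (3.6). The right side of (3.7) defines a bba whose $b$ function is $\prod_{\theta_i\in\theta}b_i(x)$, because a union lies inside $x$ exactly when each of its members does. Since $b$ determines the bba, (3.7) follows. QED

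**Proof of Theorem 3:**

The computations above show that the bba's (3.2) and (3.7) have the plausibility functions (3.3) and (3.5). Moreover, (3.7) returns $m_i$ when $\theta=\{\theta_i\}$. So they define a rule satisfying R0 and R2.

For R1, take models $(m_i)$ on $X$ and $(m_i')$ on $Y$, and put

$$m_i^*(C)=\sum_{A\times B=C}m_i(A)\,m_i'(B).$$

This model is normalized if the two given ones are. It satisfies (3.1), since $A\times B$ meets $x\times y$ exactly when $A$ meets $x$ and $B$ meets $y$. By (3.3), $q_\Theta(\theta|x\times y)=q_\Theta(\theta|x)\,q_\Theta(\theta|y)$ for all $\theta$. Since $q$ determines the bba, R1 holds. QED
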